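# When do the DRL\* and Sherali–Adams relaxations coincide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minoux and Ouzia showed that, for $d\ge2$, the rank $d$ DRL\* and Sherali–Adams (RLT) relaxations of a 0–1 mixed integer program coincide if the program contains the standard linearization of all $\binom nd$ products of $d$ binary variables. Call a linear system *$d$-forcing* if it guarantees this coincidence whatever the other constraints are. For $1\le d<n$ we characterize the $d$-forcing systems among all systems that exclude no 0–1 point. In particular, the standard linearization of a hypergraph of products is $d$-forcing if and only if every $d+1$ vertices induce a connected hypergraph. Thus the $\binom n2$ quadratic products suffice at all ranks. For every fixed $d$ this is asymptotically optimal: a $d$-forcing system that excludes no 0–1 point has at least $(\frac12-o(1))n^2$ continuous variables, whatever its inequalities are. We also show that, for fixed $d$, coincidence for an individual pure 0–1 program is coNP-complete. For packing programs, the worst ratio between the two bounds lies between $1+\frac1{d+1}$ and $1+\frac1d$.

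## 1. Introduction

Consider a 0–1 mixed integer program with binary variables $x_j$, $j\in E=\{1,\dots,n\}$, and continuous variables $u_1,\dots,u_m$. Its linear relaxation is a polyhedron
$$P=\{z=(x,u)\in\mathbb R^{n+m}:Az\le b\},$$
whose system is assumed to include the bounds $0\le x\le1$ and $u\ge0$.

General methods for strengthening $P$ were introduced by Sherali and Adams [13,14], Lovász and Schrijver [9], and Balas, Ceria and Cornuéjols [3]. The DRL\* hierarchy of Minoux and Ouzia [10] lies between the Lift-and-Project and RLT hierarchies. Its rank $d$ description is obtained from that of RLT by dropping certain equations, the *symmetry conditions*. This makes it block-decomposable, so it is useful to know when nothing is lost.

At rank 1, DRL\* is the elementary Lift-and-Project closure. Equality with RLT is known in this case for the edge formulation of the stable set problem [9] and for MAX-2SAT [5]. Adams and Sherali [1] compare RLT and Lift-and-Project further, in particular on quadratic assignment and MAX-2SAT. Bodur, Dash and Günlük [4] interpret RLT through 0–1 split cuts on extended formulations, and Ouzia [11] studies other related hierarchies.

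For arbitrary rank, the strongest coincidence result we know of is Theorem 11 of [10]. It states that the two rank $d$ relaxations agree, whatever the other constraints, if the program contains the standard linearization of every product of $d$ binary variables. It leaves open which other systems have this effect, and how small they can be. We answer both questions for systems that exclude no 0–1 point, the second one asymptotically for fixed $d$. Throughout, $1\le d<n$.

Section 2 recalls the two hierarchies. In Section 3 we show that such a system guarantees equal closures if and only if it implies the symmetry conditions. If it does not, side constraints on only $d+1$ binary variables produce a feasible program whose RLT bound is exact and whose DRL\* bound is not (Theorem 3). In Section 4 we deduce that a hypergraph $H$ of linearized products guarantees coincidence exactly at the ranks
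$$d\ge n-\kappa(H),$$
where $\kappa$ is the strong vertex connectivity (Theorem 6). This contains Theorem 11 of [10] for $d\ge2$, and shows that the case $d=1$ has to be excluded from that statement. It also replaces $\binom nd$ products by $\binom n2$.

In Section 5 we prove the matching lower bound $(\frac12-o(1))n^2$ for fixed $d$ (Theorem 10). It applies to arbitrary continuous variables, not only to products, and allows any number of inequalities. Section 6 applies the results to pseudoboolean optimization. Section 7 treats programs with no prescribed subsystem, and Section 8 concludes.

## 2. The DRL\* and Sherali–Adams hierarchies

### 2.1. Descriptions and closures

Write $x_J=\prod_{j\in J}x_j$, and let $\Pi_d$ be the space of functions on $\{0,1\}^n$ spanned by the $x_J$ with $|J|\le d$. For $\sigma\in\{0,1\}^J$ put
$$F_{J,\sigma}=\prod_{\sigma_j=1}x_j\prod_{\sigma_j=0}(1-x_j),\qquad \Delta_{J,\sigma}=\sum_{\sigma_j=1}(1-x_j)+\sum_{\sigma_j=0}x_j .$$
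We call $F_{J,\sigma}$ a $|J|$-*factor* on $J$. A factor of degree less than $d$ is a sum of $d$-factors. Let $\chi(\sigma)=\prod_j(2\sigma_j-1)$, and let
$$K(P)=\{(z_0,z):z_0\ge0,\ Az\le bz_0\}.$$

The *rank $d$ DRL\* description* $\mathcal L^d(P)$ is the set of linear maps $L=(L_0,L_1,\dots,L_{n+m}):\Pi_d\to\mathbb R^{1+n+m}$ such that
$$L_0(1)=1,\tag{1}$$
$$L(F)\in K(P)\quad\text{for every $d$-factor }F,\tag{2}$$
$$L_j(x_J)=L_0(x_{J\cup\{j\}})\quad\text{for } j\in E,\ |J\cup\{j\}|\le d.\tag{3}$$
In the notation of [10], $L_j(x_J)=\theta^J_j$. Condition (2) is the system (49)–(52) of that paper, and (3) combines its relation (47) with its Proposition 7.

The monomials and the factors on a $d$-set $J$ are two bases of the same space. Hence (3) is equivalent to
$$L_j(F_{J,\sigma})=\sigma_jL_0(F_{J,\sigma})\quad\text{for }|J|=d,\ j\in J.\tag{4}$$
When $L_0(F)>0$, we define the *conditional point* $z^F$ by $L(F)=L_0(F)\,(1,z^F)$. For such $F$, condition (2) says that $z^F\in P$.

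A linear map $L$ is *symmetric* if, for every $S\subseteq E$ with $|S|=d+1$, the number
$$t_{S,j}(L)=L_j(x_{S\setminus\{j\}})$$
is the same for all $j\in S$.

**Proposition 1** (Minoux–Ouzia [10, Theorem 9]). *The rank $d$ RLT description of $P$ consists of the symmetric elements of $\mathcal L^d(P)$.*

The *closure* $\mathrm{DRL}^d(P)$ is the set of points $(L_1(1),\dots,L_{n+m}(1))$ with $L\in\mathcal L^d(P)$. The closure $\mathrm{RLT}^d(P)$ is defined in the same way from the symmetric $L$. Both contain all points of $P$ with $x$ integral.

### 2.2. Local distributions

Let $L\in\mathcal L^d(P)$, $|S|=d+1$ and $j\in S$. Write the points of $\{0,1\}^S$ as $(\sigma,x_j)$, and define
$$\lambda^j(\sigma,1)=L_j(F_{S\setminus\{j\},\sigma}),\qquad \lambda^j(\sigma,0)=(L_0-L_j)(F_{S\setminus\{j\},\sigma}).$$

**Lemma 2.** *Each $\lambda^j$ is a probability distribution on $\{0,1\}^S$, and*
$$\lambda^i-\lambda^j=\big(t_{S,i}(L)-t_{S,j}(L)\big)\chi\qquad(i,j\in S).$$

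**Proof.** Nonnegativity follows from (2) and the bounds on $x_j$. The total mass is $L_0(1)=1$. By (3), the mean of $x_T$ under $\lambda^j$ is $L_0(x_T)$ for $T\subsetneq S$, and it is $t_{S,j}(L)$ for $T=S$. A function on $\{0,1\}^S$ is determined by these moments. The moments of $\chi$ are $0$ for $T\subsetneq S$ and $1$ for $T=S$. ∎

## 3. Connections between the symmetry conditions and the closures

An *extension of the cube* is a polyhedron $C\subseteq[0,1]^n\times\mathbb R^m_+$ whose projection on the $x$-space is $[0,1]^n$. We call $C$ *$d$-forcing* if
$$\mathrm{DRL}^d(C\cap Q)=\mathrm{RLT}^d(C\cap Q)$$
for every polyhedron $Q$, which may involve further continuous variables.

For each $a\in\{0,1\}^n$ choose a point $(a,u(a))\in C$, and put $\varphi(a)=(1,a,u(a))$. The map
$$L^{\rm unif}(f)=2^{-n}\sum_a f(a)\varphi(a)$$
is a symmetric element of $\mathcal L^d(C)$.

Two different descriptions may have the same projection. The next theorem shows that suitable side constraints always make a lack of symmetry visible in the original space. Its proof uses the classical cross-ratio test for the compatibility of conditional distributions; see [2].

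**Theorem 3.** *For an extension of the cube $C$, the following are equivalent.*

*(a) $C$ is $d$-forcing.*

*(b) The rank $d$ closures of $C\cap Q$ coincide whenever the constraints of $Q$ involve only $d+1$ binary variables and $C\cap Q$ contains a point with $x$ integral.*

*(c) Every element of $\mathcal L^d(C)$ is symmetric.*

*If these conditions fail, there are a polyhedron $Q$ as in (b) and a linear function $c(x)$ that vanishes on $\mathrm{RLT}^d(C\cap Q)$ and is positive at some point of $\mathrm{DRL}^d(C\cap Q)$.*

**Proof.** An element of $\mathcal L^d(C\cap Q)$ restricts to an element of $\mathcal L^d(C)$. So (c) implies (a), and (a) clearly implies (b). It remains to construct $Q$ and $c$ when (c) fails.

Let $L^1\in\mathcal L^d(C)$ violate a symmetry condition on the set $S$. Put $L=(1-\eta)L^{\rm unif}+\eta L^1$ with $\eta>0$. Then $L$ violates the same condition. For small $\eta$, every $d$-factor $F=F_{J,\tau}$ satisfies $L_0(F)>0$ and
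$$\tfrac13\le z^F_k\le\tfrac23\qquad(k\in E\setminus J).$$

For $j\in S$ and $\sigma\in\{0,1\}^{S\setminus\{j\}}$, let $\alpha_{j,\sigma}$ be the $j$-th coordinate of the conditional point of $F_{S\setminus\{j\},\sigma}$. Define $Q$ by
$$|x_j-\alpha_{j,\sigma}|\le3\Delta_{S\setminus\{j\},\sigma}(x)\qquad(j\in S,\ \sigma\ne0).\tag{5}$$
The point $x=0$ satisfies (5), so $(0,u(0))\in C\cap Q$.

Every $z^F$ also satisfies (5). If $F=F_{S\setminus\{j\},\sigma}$, both sides vanish. Otherwise some index of $S\setminus\{j\}$ is left free by $F$ or is fixed differently from $\sigma$, and the right side is at least 1. Thus $L\in\mathcal L^d(C\cap Q)$.

Now let $L'\in\mathcal L^d(C\cap Q)$ be symmetric. By (2), (4) and (5),
$$L'_j(F_{S\setminus\{j\},\sigma})=\alpha_{j,\sigma}L'_0(F_{S\setminus\{j\},\sigma})\qquad(j\in S,\ \sigma\neq0).\tag{6}$$
Choose $i,j\in S$ with $t_{S,i}(L)>t_{S,j}(L)$.

If $d=1$, take $c=\alpha_{i,1}x_j-\alpha_{j,1}x_i$. By (6), its value at the projection of $L'$ is $t_{S,i}(L')-t_{S,j}(L')=0$. Its value at the projection of $L$ is $t_{S,i}(L)-t_{S,j}(L)>0$.

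Suppose $d\ge2$. Let $\lambda^k$, $k\in S$, be the local distributions of $L$. They are strictly positive. Let $\lambda'$ be the common local distribution of $L'$. By (6), on each edge of $\{0,1\}^S$ that has direction $k$ and avoids the origin, $\lambda'$ is proportional to $\lambda^k$. The cube graph without the origin is connected. So $\lambda'$ is either positive at all nonzero vertices or zero at all of them.

Consider the square with directions $i,j$ on which the other coordinates of $S$ equal 1. It avoids the origin. If $\lambda'$ were positive on it, the cross-ratio
$$\frac{\lambda(1,1)\,\lambda(0,0)}{\lambda(1,0)\,\lambda(0,1)}$$
would take the same value for $\lambda=\lambda'$, $\lambda^i$ and $\lambda^j$. By Lemma 2, however, passing from $\lambda^j$ to $\lambda^i$ increases both entries of the numerator and decreases both entries of the denominator.

Hence $\lambda'$ is concentrated at the origin. The function $c=\sum_{k\in S}x_k$ therefore vanishes on $\mathrm{RLT}^d(C\cap Q)$. It is at least $(d+1)/3$ at the projection of $L$. ∎

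For fixed $d$ and rational $C$, condition (c) can be tested in polynomial time by linear programming. We will use it through the following consequence. For a $d$-factor $F$, put
$$U_F=\operatorname{span}\{\varphi(a):F(a)=1\}.$$

**Lemma 4.** *Let $C$ be a $d$-forcing extension of the cube. If a linear map $\delta:\Pi_d\to\mathbb R^{1+n+m}$ satisfies $\delta(F)\in U_F$ for every $d$-factor $F$, then $\delta$ is symmetric.*

**Proof.** The vector $L^{\rm unif}(F)$ is a combination, with positive coefficients, of all the $\varphi(a)$ with $F(a)=1$. For small $\varepsilon>0$, the same holds for $(L^{\rm unif}+\varepsilon\delta)(F)$. So $L^{\rm unif}+\varepsilon\delta$ satisfies (2) and (4), and a positive multiple of it belongs to $\mathcal L^d(C)$. By Theorem 3 it is symmetric, and hence so is $\delta$. ∎

## 4. Characterizing the linearizations for which the closures coincide

Let $H$ be a family of nonempty subsets of $E$. Its *standard linearization* $C_H$ is defined by $0\le x\le1$ and
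$$u_T\ge0,\qquad u_T\le x_j\ \ (j\in T),\qquad \sum_{j\in T}x_j-u_T\le|T|-1\qquad(T\in H).\tag{7}$$
It is an extension of the cube, with $u_T(a)=\prod_{j\in T}a_j$.

A set $S\subseteq E$ is *disconnected* if it has a partition into nonempty sets $S_1,S_2$ such that each member of $H$ contained in $S$ lies in $S_1$ or in $S_2$. Otherwise $S$ is *connected*. The *strong vertex connectivity* $\kappa(H)$ is the least size of a set whose complement is disconnected, or $n-1$ if there is no such set [6]. For graphs it is the usual vertex connectivity.

The first step extends Lemma 10 of [10] to products of any degree.

**Lemma 5.** *Let $L\in\mathcal L^d(C_H)$ and $|S|=d+1$, and let $T\in H$ be contained in $S$. Write $L_T$ for the component of $L$ corresponding to $u_T$. Then*
$$t_{S,j}(L)=L_T(x_{S\setminus T})\qquad\text{for every }j\in T.$$

**Proof.** Put $J=S\setminus\{j\}$. The monomial $x_{S\setminus T}$ is the sum of the factors $F_{J,\sigma}$ with $\sigma=1$ on $S\setminus T$.

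If $\sigma_k=0$ for some $k\in T\setminus\{j\}$, then $0\le u_T\le x_k$ and (4) give $L_T(F_{J,\sigma})=0$. The only other factor in the sum is $x_J$. For this factor, $u_T\le x_j$ gives $L_T(x_J)\le L_j(x_J)$. The last inequality of (7), together with (4), gives the reverse inequality. ∎

**Theorem 6.** *For $1\le d<n$, the following are equivalent.*

*(a) $C_H$ is $d$-forcing.*

*(b) Every subset of $E$ with $d+1$ elements is connected.*

*(c) $d\ge n-\kappa(H)$.*

**Proof.** A disconnected set with at least three elements remains disconnected after an element is removed from a part of size at least two. Hence (b) holds exactly when no disconnected set has more than $d$ elements, which is (c).

Assume (b), and let $L\in\mathcal L^d(C_H)$ and $|S|=d+1$. By Lemma 5, the function $j\mapsto t_{S,j}(L)$ is constant on every member of $H$ contained in $S$. It is therefore constant on $S$. Theorem 3 gives (a).

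Conversely, let $S=S_1\cup S_2$ be a disconnected set of size $d+1$. Put $\mu(a)=\chi(a|_S)$ if $a$ vanishes outside $S$, and $\mu(a)=0$ otherwise. Define
$$M(f)=\sum_a\mu(a)f(a)\varphi(a).$$
Then $M(F)\in U_F$ for every $d$-factor $F$.

Each coordinate of $\varphi$ is a monomial $x_T$, where $T$ is empty, a singleton or a member of $H$. If $F$ is a factor on $J$, the corresponding coordinate of $M(F)$ vanishes unless
$$T\subseteq S\subseteq J\cup T.\tag{8}$$
Indeed, $x_T$ vanishes on the support of $\mu$ if $T\not\subseteq S$, and the terms cancel in pairs if some index of $S$ is outside $J\cup T$.

Let $\delta$ be obtained from $M$ by keeping the coordinates with $T\subseteq S_1$ and setting the others to zero. Consider a $d$-factor $F$ on $J$.

- If $S_2\not\subseteq J$, no $T\subseteq S_1$ satisfies (8). Hence $\delta(F)=0$.
- If $S_2\subseteq J$, no $T\subseteq S_2$ satisfies (8), because $|J|<|S|$. Every coordinate satisfying (8) then has $T\subseteq S_1$, so $\delta(F)=M(F)$.

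In both cases $\delta(F)\in U_F$. But $t_{S,j}(\delta)$ equals 1 for $j\in S_1$ and 0 for $j\in S_2$. By Lemma 4, $C_H$ is not $d$-forcing. ∎

## 5. The number of continuous variables needed for coincidence

Let $m(n,d)$ be the least number of continuous variables in a $d$-forcing extension of the cube. Applying Theorem 6 to the complete graph gives $m(n,d)\le\binom n2$. A continuous variable could, however, represent any nonnegative function of $x$. We show that for fixed $d$ this freedom saves only $o(n^2)$ variables.

Let $C$ be a $d$-forcing extension of the cube. Let $V$ be the space of functions on $\{0,1\}^n$ spanned by the coordinates of $\varphi$, so that
$$\dim V\le1+n+m.$$
We fix the binary variables one at a time and estimate the loss of dimension at each step. For function spaces $X$ and $Y$, we write $XY$ for the span of the products of their elements.

### 5.1. The dimension lost by fixing one variable

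A *triple* $(a,i,R)$ consists of $a\in\{0,1\}^n$, $i\in E$ and $R\subseteq E\setminus\{i\}$. For $y\in\{0,1\}^R$, let $y^0$ be $a$ with its coordinates in $R$ replaced by $y$. Let $y^1$ be $y^0$ with coordinate $i$ flipped. Define a space of functions on $\{0,1\}^R$ by
$$N(a,i,R)=\{\,y\mapsto v(y^1)\ :\ v\in V,\ v(y^0)=0\text{ for all }y\,\}.$$

This space does not depend on $a|_R$. It contains the constants, since $x_i-a_i\in V$. For $J\subseteq R$, fixing $y|_J=a|_J$ maps it into $N(a,i,R\setminus J)$.

Let $\rho(a,R)$ be the dimension of the restriction of $V$ to the subcube through $a$ with free indices $R$. The rank–nullity theorem gives
$$\dim N(a,i,R)=\rho(a,R\cup\{i\})-\rho(a,R).\tag{9}$$

For $\sigma\in\{0,1\}^J$, let $a^\sigma$ be $a$ with its coordinates in $J$ replaced by $\sigma$. The symbol $\Pi_s$ will denote the polynomial functions of degree at most $s$ on the domain under consideration.

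**Lemma 7.** *If $|R|\ge d$, then on $\{0,1\}^R$*
$$\Pi_d\subseteq\sum_{\substack{J\subseteq R\\|J|=d-1}}\ \sum_{\sigma\in\{0,1\}^J}F_{J,\sigma}\,N(a^\sigma,i,R\setminus J).\tag{10}$$

**Proof.** Let $\mu:\{0,1\}^R\to\mathbb R$ be orthogonal to the right side of (10). We must show that $\mu$ is orthogonal to $\Pi_d$. It is orthogonal to $\Pi_{d-1}$, because each space $N$ contains the constants.

For a polynomial $f$ of degree at most $d$ on $\{0,1\}^n$, put
$$\delta(f)=\sum_y\mu(y)f(y^0)\varphi(y^1).$$
We check that $\delta(F)\in U_F$ for each $d$-factor $F$. If $F$ does not involve $x_i$, this follows from $F(y^0)=F(y^1)$.

If $F$ involves $x_i$, then $y\mapsto F(y^0)$ is zero or a factor of degree at most $d-1$. It is thus a possibly empty sum of $(d-1)$-factors $F_{J,\sigma}$ with $J\subseteq R$. For each of these we claim that
$$\sum_y\mu(y)F_{J,\sigma}(y)\varphi(y^1)\in\operatorname{span}\{\varphi(y^0):y|_J=\sigma\}\subseteq U_F .$$
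Indeed, take a linear form that vanishes on this span, and compose it with $\varphi$. The resulting $v\in V$ defines an element $g\in N(a^\sigma,i,R\setminus J)$. The value of the form on the vector on the left is $\langle\mu,F_{J,\sigma}g\rangle=0$. This proves the claim.

By Lemma 4, $\delta$ is symmetric. Let $I\subseteq R$ have $d$ elements, let $j\in I$, and put $S=I\cup\{i\}$. Then
$$t_{S,i}(\delta)=(1-a_i)\langle\mu,y_I\rangle,\qquad t_{S,j}(\delta)=a_i\langle\mu,y_I\rangle .$$
Since $a_i\in\{0,1\}$, it follows that $\langle\mu,y_I\rangle=0$. ∎

### 5.2. Averaging over subcubes

In this subsection $d\ge2$. The spaces on the right of (10) may contain functions that do not come from $N(a,i,R)$. We bound their number on average, after restriction to a Hamming ball. The argument is a version, for dimensions, of the telescoping argument used in correlation rounding [12].

Fix $\beta\in(0,1)$. Choose an integer $k\ge1$ such that
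$$(1-\beta)^k\binom{k+d-1}{d-1}\le\frac12,\tag{11}$$
and put $h=k+d-1$.

Let $B(a,R)\subseteq\{0,1\}^R$ be the Hamming ball of radius $h$ about $a|_R$. Let $\bar N(a,i,R)$ be the restriction of $N(a,i,R)$ to this ball, and let $\nu(a,i,R)$ be its dimension. For $J\subseteq R$ with $|J|=d-1$, fixing $y|_J=a|_J$ gives a linear map
$$\bar N(a,i,R)\longrightarrow\bar N(a,i,R\setminus J).\tag{12}$$
Let $e(a,i,R,J)$ be the codimension of its image. Write $\nu_p$ and $e_p$ for the averages of $\nu$ and $e$ over all arguments with $|R|=p$.

**Lemma 8.** *We have*
$$\sum_{p=0}^{n-1}\nu_p\le\dim V\qquad\text{and}\qquad\sum_{p=d-1}^{n-1}p\,e_p\le(h+2)(d-1)\dim V.$$

**Proof.** Let $\rho_p$ be the average of $\rho(a,R)$ over all $a$ and all $R$ of size $p$. By (9), $\nu_p\le\rho_{p+1}-\rho_p$. Summing gives the first inequality.

Fix a triple with $|R|=p\ge d-1$, and write $\nu=\nu(a,i,R)$. The functions $\prod_{j\in T}|y_j-a_j|$, with $T\subseteq R$ and $|T|\le h$, form a basis of the functions on $B(a,R)$. Select $\nu$ sets $T$ whose coefficients in this basis are linearly independent forms on $\bar N(a,i,R)$.

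The map (12) deletes the basis functions with $T\cap J\ne\emptyset$ and preserves the coefficients of the others. Its rank is therefore at least the number of selected sets disjoint from $J$. A selected set meets a uniformly random $J$ with probability at most $h(d-1)/p$. Averaging over $J$ and over the triple, we obtain
$$e_p\le\nu_{p-d+1}-\nu_p+\frac{h(d-1)}p\,\nu_p .$$
Multiply by $p$ and sum over $p\ge d-1$. In $\sum_p p(\nu_{p-d+1}-\nu_p)$, each $\nu_q$ has coefficient at most $2(d-1)$. The second inequality now follows from the first. ∎

A direct dimension count in (10) would lose a factor of $d$. We avoid this loss by passing to degree $h$, as in the usual growth argument for Hilbert functions.

**Lemma 9.** *There are $\gamma>0$ and $p_0$, depending only on $d$, $\beta$ and $k$, with the following property. Let $p\ge p_0$, and let $N$ and $X$ be spaces of functions on a Hamming ball of radius $h$ in $\{0,1\}^p$. If*
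$$\Pi_d\subseteq N\Pi_{d-1}+X\qquad\text{and}\qquad\dim N\le(1-\beta)p,$$
*then $\dim X\ge\gamma p^d$.*

**Proof.** Multiplication by $\Pi_l$ gives $\Pi_{d+l}\subseteq N\Pi_{d+l-1}+X\Pi_l$. Applying this for $l=k-1,\dots,0$, we get
$$\Pi_h\subseteq N^k\Pi_{d-1}+\sum_{l=0}^{k-1}N^{k-1-l}X\Pi_l .$$

Let $p\to\infty$. On the ball, $\Pi_h$ has dimension $(1+o(1))p^h/h!$. By (11), the first term on the right has dimension at most
$$\frac{((1-\beta)p+k)^k}{k!}\cdot(1+o(1))\frac{p^{d-1}}{(d-1)!}\le\Big(\frac12+o(1)\Big)\frac{p^h}{h!}.$$
The remaining sum has dimension at most $k(p+1)^{k-1}\dim X$. Since $h-k+1=d$, we may take $\gamma=1/(4k\,h!)$. ∎

### 5.3. The lower bound

**Theorem 10.** *We have $m(n,1)=\binom n2$. For every fixed $d\ge2$,*
$$m(n,d)=\Big(\frac12-o(1)\Big)n^2\qquad\text{as }n\to\infty .$$

**Proof.** Only the lower bounds remain to be proved.

For $d=1$, Lemma 7 gives $\dim N(a,i,R)\ge|R|+1$, and this also holds for $R=\emptyset$. Summing (9) along a maximal chain of subsets of $E$ gives
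$$\dim V\ge1+\sum_{p=0}^{n-1}(p+1)=1+n+\binom n2 .$$

Let $d\ge2$, and let $n$ be large enough that $\beta n\ge\max(p_0,d)$. Fix a triple with $|R|=p\ge\beta n$, and restrict (10) to $B(a,R)$.

On this ball, a term $F_{J,\sigma}g$ of (10) depends only on the restriction of $g$ to $B(a,R\setminus J)=B(a^\sigma,R\setminus J)$. Apply (12) with $a^\sigma$ in place of $a$. We can write this restriction as
$$f|_{\,y|_J=\sigma}+g',$$
where $f\in N(a^\sigma,i,R)=N(a,i,R)$ and $g'$ lies in a fixed space of dimension $e(a^\sigma,i,R,J)$. Then $F_{J,\sigma}g=F_{J,\sigma}f+F_{J,\sigma}g'$ on $B(a,R)$. Consequently there is a space $X$ of functions on this ball with
$$\Pi_d\subseteq\bar N(a,i,R)\,\Pi_{d-1}+X,\qquad \dim X\le\sum_{J,\sigma}e(a^\sigma,i,R,J).$$

If $a$ and $\sigma$ are uniform and independent, then $a^\sigma$ is uniform. The average of $\dim X$ over the triples with $|R|=p$ is therefore at most $(2p)^{d-1}e_p$.

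Let $\pi_p$ be the proportion of these triples for which $\nu(a,i,R)\le(1-\beta)p$. Lemma 9 gives $\pi_p\gamma p^d\le(2p)^{d-1}e_p$. By Lemma 8,
$$\sum_{\beta n\le p<n}p\,\pi_p\le\frac{2^{d-1}}{\gamma\beta n}\sum_{p=d-1}^{n-1}p\,e_p\le\frac cn\dim V,$$
where $c$ depends only on $d$, $\beta$ and $k$. Using Lemma 8 again,
$$\dim V\ge\sum_{\beta n\le p<n}(1-\beta)\,p\,(1-\pi_p)\ge(1-\beta)(1-\beta^2)\frac{n^2}2-O(n)-\frac cn\dim V .$$
Since $m\ge\dim V-n-1$, we conclude that
$$\liminf_{n\to\infty}\frac{m(n,d)}{n^2}\ge\frac{(1-\beta)(1-\beta^2)}2 .$$
Letting $\beta\to0$ completes the proof. ∎

By Theorem 3(b), the same number of variables is needed even if coincidence is required only for side constraints on $d+1$ binary variables. Some restriction on $d$ is necessary, since the single product $x_E$ is $(n-1)$-forcing by Theorem 6.

## 6. Application to pseudoboolean optimization under linear constraints

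Consider the optimization of a pseudoboolean function over the 0–1 points of a polyhedron $Q\subseteq\mathbb R^n$. If $H$ is the family of products that are linearized, the linear relaxation is $C_H\cap Q$.

**Corollary 11.** *Let $1\le d<n$. The rank $d$ DRL\* and RLT closures of $C_H\cap Q$ coincide for all $Q\subseteq\mathbb R^n$ if and only if $d\ge n-\kappa(H)$. In particular:*

*(i) if $H$ contains all pairs, this holds at every rank;*

*(ii) if $H$ consists of all $r$-sets, where $2\le r\le n$, it holds exactly when $d\ge r-1$;*

*(iii) if $H$ is a graph, it holds exactly when $H$ is $(n-d)$-connected.*

**Proof.** Combine Theorems 3 and 6. In (i), every set is connected. In (ii), a set with at least two elements is connected exactly when it has at least $r$ elements. ∎

For $d\ge2$, Theorem 11 of [10] corresponds to the case $r=d$ of (ii). For a function of degree $r\ge2$, the formulation in Corollary 13 of [10] contains all pairs. Part (i) therefore extends that corollary from the ranks up to $r$ to all ranks.

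Theorem 11 of [10] is also stated for $d=1$, where it fails. Its hypothesis then only introduces copies $u_{\{j\}}=x_j$, and no pair is connected. For an explicit example, take
$$P=\operatorname{conv}\{(0,\tfrac12),(1,\tfrac12),(\tfrac13,0),(\tfrac23,1)\}.$$
Here $\mathrm{DRL}^1(P)=\{(\frac12,\frac12)\}$. The two linearizations of $x_1x_2$ must equal $\frac14$ and $\frac13$, so $\mathrm{RLT}^1(P)$ is empty.

The necessity statement in [10] rests on its Theorem 12, which says that the RLT variables of degree at most $d$ satisfy inequalities of the form (7). The DRL\* variables of every program satisfy them too, because $L_0$ defines a distribution on each set of $d$ binary variables. That condition therefore does not distinguish the programs for which the closures coincide.

## 7. Programs with no prescribed structure

### 7.1. Deciding coincidence for one program

For fixed $d$, the $d$-forcing property can be recognized in polynomial time. Coincidence for an individual program cannot, unless P = NP. The reason is the hardness of containment between projected polyhedra, a phenomenon studied by Freund and Orlin [7].

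**Theorem 12.** *For every fixed $d\ge1$, it is coNP-complete to decide whether $\mathrm{DRL}^d(P)=\mathrm{RLT}^d(P)$ for a pure 0–1 program given by rational inequalities.*

**Proof.** If the closures differ, some vertex of the polytope $\mathcal L^d(P)$ projects outside $\mathrm{RLT}^d(P)$. This vertex has polynomial size and can be checked by linear programming. So the problem is in coNP.

Given a graph with vertex set $Y$ and edge set $\mathcal E$, and an integer $q\ge0$, it is coNP-complete to decide whether all cuts have at most $q$ edges [8]. Introduce binary variables $y_v$ for $v\in Y$, and $x_j$ for $j$ in a disjoint union $I\cup I'\cup\mathcal E$ with $|I|=|I'|=d$. Fix $i\in I$. Put $I_e=(I\setminus\{i\})\cup\{e\}$ and $s_j=2x_j-1$.

To *impose $g\le0$ at $(J,\sigma)$* means to add the inequality $g\le4(2|\mathcal E|+3)\Delta_{J,\sigma}$. An equation is treated as two inequalities. Define $P$ by the bounds and by imposing, for all $\sigma$:

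- at $(I',\sigma)$, the equations $s_j=0$ for $j\in I\cup\mathcal E$;
- at $(I,\sigma)$, the equations $s_j=0$ for $j\in I'$, and the inequality $2\chi(\sigma)\sum_es_e\le q$;
- at $(I_e,\sigma)$, for each edge $e=vw$, the inequalities $\pm(y_v-y_w)\le2\chi(\sigma)s_i$.

Each function $g$ used here is at most $2|\mathcal E|+3$ on the cube.

Let $L\in\mathcal L^d(P)$. By (4), $L(F_{J,\sigma})$ satisfies the homogenized conditions imposed at $(J,\sigma)$. Summing the equations over $\sigma$ shows that the projection $(x,y)$ of $L$ has all $x_j=\frac12$. If $L$ is symmetric, let $\tau_e$ be the mean of $\chi$ under its local distribution on $I\cup\{e\}$. Summing the inequalities over $\sigma$ gives $2\sum_e\tau_e\le q$ and $|y_v-y_w|\le2\tau_e$. Hence
$$\sum_{vw\in\mathcal E}|y_v-y_w|\le q.\tag{13}$$

Conversely, take $y\in[0,1]^Y$ and numbers $r_{e,j}\in[0,\frac12]$ for $e\in\mathcal E$, $j\in I\cup\{e\}$. Start from the moments of independent binary variables with means $\frac12$ for the $x_j$ and $y_v$ for the others. Add $2^{-d-1}r_{e,j}$ to $t_{I\cup\{e\},j}$. This preserves (1) and (3).

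The conditional point of $F_{(I\cup\{e\})\setminus\{j\},\sigma}$ now has $s_j=\chi(\sigma)r_{e,j}$, and nothing else changes. Every $x$-coordinate left free by a factor lies in $[\frac14,\frac34]$. So an inequality imposed at $(J,\sigma)$ holds automatically at the conditional points of all other factors. Factors with $L_0(F)=0$ have $L(F)=0$. The resulting map thus lies in $\mathcal L^d(P)$ provided that
$$2\sum_er_{e,e}\le q\qquad\text{and}\qquad2r_{e,i}\ge|y_v-y_w|\quad(e=vw).$$

The choice $r_{e,i}=\frac12$, with the other numbers zero, works for every $y$. The symmetric choice $r_{e,j}=\frac12|y_v-y_w|$ works whenever (13) holds. So the closures coincide exactly when (13) holds on $[0,1]^Y$. By convexity, this means that all cuts have at most $q$ edges. ∎

### 7.2. Packing programs

The experiments in [10] found the two bounds to be close on multidimensional knapsack problems. We give a worst-case guarantee. A *packing program* maximizes a linear function with nonnegative coefficients, subject to the bounds and to inequalities $a^{\mathsf T}z\le b$ with $a\ge0$.

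**Theorem 13.** *For a packing program, $(x,u)\in\mathrm{DRL}^d(P)$ implies $(\frac d{d+1}x,u)\in\mathrm{RLT}^d(P)$. Hence the rank $d$ DRL\* bound is at most $1+\frac1d$ times the rank $d$ RLT bound. For every $d\ge1$, this factor cannot be replaced by a number smaller than $1+\frac1{d+1}$.*

**Proof.** Let $L\in\mathcal L^d(P)$ and $c_l=1-l/(d+1)$. Define $L'_j(x_T)=c_{|T\cup\{j\}|}L_j(x_T)$ for $j\in E$, and $L'_j(x_T)=c_{|T|}L_j(x_T)$ for the other components. Then $L'$ satisfies (1) and (3) and has the required projection. It is symmetric because $c_{d+1}=0$.

Let $Z_A$ set to zero the binary coordinates indexed by $A$. This map preserves $K(P)$. If $|J|=d$ and $f$ depends only on the variables in $J$, then
$$(d+1)L'(f)=Z_{E\setminus J}L(f)+\sum_{j\in J}Z_{\{j\}}L(f|_{x_j=0}),$$
as one checks on monomials by counting the surviving terms. When $f$ is a $d$-factor, every term on the right lies in $K(P)$. This proves (2) for $L'$, and with it the upper bound.

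For the lower bound, take $d+1$ groups of two binary variables $x_{g,0},x_{g,1}$, where $g=0,\dots,d$. Put $y_g=x_{g,0}+x_{g,1}$ and fix $\eta\in(0,1)$. Maximize $\sum_gy_g$ subject to $y_g\le1$ and
$$\eta\,x_{g,a_g}+\sum_{g'\ne g}x_{g',a_{g'}}\le d\tag{14}$$
for every $a\in\{0,1\}^{\{0,\dots,d\}}$, where $g\in\{0,1\}$ is the parity of $a$.

*The DRL\* bound.* For $g\in\{0,1\}$, define a distribution $\mu_g$ as follows. Choose $a$ uniformly among the vectors of parity different from $g$. Set each $x_{g',a_{g'}}$ to 1 independently with probability $1-\eta$, and set all other variables to 0. The two distributions agree on any $d$ groups.

For a $d$-factor on $J$, take the moments under $\mu_0$ if $J$ misses group 0, and under $\mu_1$ otherwise. These choices define a single linear map $L$, since $L_j(x_T)$ involves at most $d$ groups when $|T|<d$. This map satisfies (1), (3), the bounds and the constraints $y_g\le1$.

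A variable left free by a factor has conditional mean at most $1-\eta$. So (14) holds at the conditional point of every factor other than $\prod_{g'\ne g}x_{g',a_{g'}}$. This factor uses $\mu_g$, so its conditional point has $x_{g,a_g}=0$, and (14) holds there too. The DRL\* bound is therefore at least $(1-\eta)(d+1)$.

*The RLT bound.* A symmetric $L\in\mathcal L^d(P)$ defines a linear form $W$ on $\Pi_{d+1}$ by $W(1)=1$ and $W(x_jf)=L_j(f)$. It is nonnegative on the product of a constraint slack with any factor of degree at most $d$.

Let $w_l$ be the average of $W(y_A)$ over the sets $A$ of $l$ groups, where $y_A=\prod_{g\in A}y_g$. Then $w_0=1$. Multiplying (14) by $\prod_{g'\ne g}x_{g',a_{g'}}$ shows that $w_{d+1}=0$. Multiplying $y_g\le1$ by $x_{g,0}x_T$ shows that $W(x_{g,0}x_{g,1}x_T)=0$ for $|T|\le d-1$.

Put $D_l=w_l-w_{l+1}$. For distinct $g,g'\notin A$, the form $W$ is nonnegative on
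$$y_A(1-x_{g,0})(1-x_{g,1})(1-y_{g'})\quad(|A|\le d-2)$$
and on
$$y_A(2-y_g)(1-y_{g'})\quad(|A|=d-1).$$
Averaging gives $D_0\ge D_1\ge\dots\ge D_{d-1}\ge D_d/2$. Hence $1=\sum_{l=0}^dD_l\le(d+2)D_0$. The objective value is $(d+1)(1-D_0)\le(d+1)^2/(d+2)$. Letting $\eta\to0$ completes the proof. ∎

## 8. Conclusion

A system that excludes no 0–1 point guarantees equal DRL\* and RLT closures under all side constraints exactly when it implies the symmetry conditions. For the standard linearization of a hypergraph $H$, this happens exactly at the ranks $d\ge n-\kappa(H)$. The quadratic products suffice at every rank, and for fixed rank their number is asymptotically optimal among all extensions of the cube.

Two quantitative questions remain open. The first is the behaviour of $m(n,d)$ when $d$ grows with $n$. The second is the exact worst-case ratio for packing programs, which Theorem 13 determines up to $1/(d(d+1))$.

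## References

[1] W.P. Adams, H.D. Sherali, RLT insights into lift-and-project closures, Optim. Lett. 9 (2015) 19–39.

[2] B.C. Arnold, S.J. Press, Compatible conditional distributions, J. Amer. Statist. Assoc. 84 (1989) 152–156.

[3] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Program. 58 (1993) 295–324.

[4] M. Bodur, S. Dash, O. Günlük, A new lift-and-project operator, European J. Oper. Res. 257 (2017) 420–428.

[5] P. Bonami, M. Minoux, Exact MAX-2SAT solution via lift-and-project closure, Oper. Res. Lett. 34 (2006) 387–393.

[6] M. Dewar, D. Pike, J. Proos, Connectivity in hypergraphs, Canad. Math. Bull. 61 (2018) 252–271; arXiv:1611.07087.

[7] R.M. Freund, J.B. Orlin, On the complexity of four polyhedral set containment problems, Math. Program. 33 (1985) 139–145.

[8] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

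[9] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991) 166–190.

[10] M. Minoux, H. Ouzia, DRL\*: A hierarchy of strong block-decomposable linear relaxations for 0–1 MIPs, Discrete Appl. Math. 158 (2010), no. 18.

[11] H. Ouzia, Two new reformulation convexification based hierarchies for 0–1 MIPs, HAL hal-01360368.

[12] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proc. SODA 2012, 373–387.

[13] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[14] H.D. Sherali, W.P. Adams, A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems, Discrete Appl. Math. 52 (1994) 83–106.
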